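# Optimal Assured Neural Network Architectures for Control and Identification: Equilibria Determine the Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many weights a ReLU controller architecture needs in order to be *assured* in the sense of Ferlez and Shoukry: able to meet every specification that some Lipschitz controller meets with robustness margin $\delta$. With $n$ states, their architecture has order $\delta^{-n}$ affine pieces, and any design that approximates the control law uniformly needs order $\delta^{-n/2}$ weights. We show that the true exponent is set by the equilibria rather than by $n$. For Lipschitz plants with at least four linear first-order actuators, the optimal size is $\Theta(\delta^{-q/2})$ when the closed-loop equilibria lie nondegenerately on a set of dimension $q\ge1$. It is $\Theta(\log(1/\delta))$ when $q=0$, as in exponential stabilization. In particular, every stabilizable linear plant with $m\ge4$ independent inputs has optimal size $\Theta(\delta^{-m/2})$, whatever its order. Our controllers are static, continuous and bounded, and they work from every initial state. The same exponent $m/2$ is optimal for identifying regular Lipschitz systems with at least four states.

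## I. Introduction

A neural network (NN) controller must be given an architecture before it is trained. If no setting of the weights meets the safety specification, then no training method can succeed. Ferlez and Shoukry [1] call a Rectified Linear Unit (ReLU) architecture *assured* when suitable weights are guaranteed to exist. They construct one from the Lipschitz constants of the plant and of an otherwise unknown controller that meets the specification with margin $\delta$. For $n$ states it represents order $\delta^{-n}$ affine functions, and they close by asking for more compact assured architectures.

Their proof approximates the unknown controller uniformly. Optimal approximation theorems reduce the resulting size to order $\delta^{-n/2}$, and VC-dimension bounds show that uniform approximation can go no further [4], [5]. A specification, however, constrains only trajectories. We show that this distinction changes the answer, in some cases exponentially. The table gives the orders of magnitude for $m$ inputs, under the hypotheses of Theorems 2 and 3.

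| Task | Affine pieces in [1] | Weights for uniform approximation | Optimal number of weights |
|---|---|---|---|
| Control of a regular plant | $\delta^{-n}$ | $\delta^{-n/2}$ | $\delta^{-m/2}$ |
| Control with nondegenerate isolated equilibria | $\delta^{-n}$ | $\delta^{-n/2}$ | $\log(1/\delta)$ |
| Identification of a regular system | $\delta^{-(n+m)}$ | $\delta^{-(n+m)/2}$ | $\delta^{-m/2}$ |

The central idea is that a memoryless controller can borrow memory from a moving plant. It uses the low-order digits of two actuated states to run a long computation, acts on the result, and then runs the computation backwards to restore those digits. This fails where the plant stands still, and a degree argument shows that the failure is unavoidable.

Our contributions are the following.

*I.* Assured controller architectures whose growth as $\delta\to0$ depends only on the dimension of the equilibrium set.

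*II.* Matching lower bounds for all feedforward ReLU architectures with arbitrary real weights.

*III.* Corresponding optimal architectures for system identification.

As in [1], [4] and [5], we count weights rather than bits. Some of our weights need very high precision, and our constants can be exponential in the dimensions.

### A. Related Work

The closest work is [1], together with its preliminary version [2]. Li and You [3] bound the size of networks that approximate model predictive controllers. They let the error grow in proportion to the state, which gives convergence to a small target set at polylogarithmic cost. Such an error preserves convergence, but not an arbitrary specification. Our Step 1 builds approximations with a similar error profile, and the later steps remove that error in closed loop.

For function approximation, the optimal rate is due to Yarotsky [4], [5]. It rests on bit extraction [6] and on the VC-dimension bounds of Goldberg and Jerrum [7]. Rates for approximating flows are usually obtained by approximating the vector field [8], [9]. Liu, Lü and Zuazua [10] use Brouwer's theorem and the semigroup law to obstruct approximation by autonomous flows; Lemma 7 is in the same spirit.

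Iterating a fixed network is known to give arbitrary accuracy [11], even when a single parameter encodes the target [12]. Those constructions have dedicated, initialized memory and an external step count. A static feedback has neither, and supplying them is the main work here. We also use Branicky's two-register simulation of a map by a differential equation [13], Bennett's uncomputation [14], the borrowing and restoring of memory in catalytic computation [15], and dither [16].

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the max-norm, in which distances are measured, and $|\cdot|$ for the Euclidean norm. The closed $\delta$-neighborhood of $X$ is $X^{+\delta}$. The set of points whose closed $\delta$-ball lies in $X$ is $X^{-\delta}$.

Fix $n$, $m$, a sampling period $\tau>0$ and a bound $K\ge1$. *Constants*, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on these. The numbers $\delta,\epsilon,\rho$ are always smaller than a suitable constant. A map is *$L$-tame* if it is globally $L$-Lipschitz and has norm at most $L$ at the origin; *tame* means $K$-tame. Put $\Omega=[-K-1,K+1]^n$ and
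$$\operatorname{sat}(t)=\max\{0,\min\{1,t\}\},\qquad \operatorname{tri}(t)=\operatorname{dist}(t,\mathbb Z),$$
$$\operatorname{clip}(v,c)=\max\{-c,\min\{c,v\}\}\quad(c\ge0).$$
Clips and floors of vectors are taken coordinatewise.

### B. Dynamical Model

We control plants $\dot x=f(x)+Bu$, where $B$ has rank $m$. After a linear change of coordinates, $x=(z,y)\in\mathbb R^{n-m}\times\mathbb R^m$ and
$$\dot z=F(x),\qquad \dot y=D(x)+u. \tag{1}$$
We assume that $F$ and $D$ are tame. The case of linear $D$ includes every linear plant. It also includes every Lipschitz plant $\dot z=F(z,y)$ whose physical input $y$ is supplied by linear first-order actuators.

A Lipschitz controller $\Psi$ gives the closed-loop field $G=(F,D+\Psi)$, whose trajectory from $x$ is $\zeta_{x\Psi}$. Let $X\subseteq[-K,K]^n$ be compact. As in [1], $\Psi$ is *$\delta,\tau$ positively invariant* if $X$ and $X^{-\delta}$ are forward invariant and $\zeta_{x\Psi}(\tau)\in X^{-\delta}$ for all $x\in X$.

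### C. ReLU Architectures and Programs

An *architecture* is an acyclic graph of ReLU units with affine outputs. Its *size* is its number of weights and biases.

A *program* is a fully connected ReLU network of constant width, and its *length* is its depth. Programs can carry boundedly many values forward, so they can be composed or combined in a running maximum, with their lengths adding up to a constant factor. All programs of a given width and of length at most $L$ are realized by one fully connected architecture of size $O(L)$.

**Theorem 1** (Yarotsky [5, Theorem 2]). *An $O(1)$-Lipschitz function on a cube of constant side in $\mathbb R^q$ is uniformly approximated within $r$ by a program of length $O(1+r^{-q/2})$.*

We also need the standard digit-extraction networks.

**Lemma 1.** *Let $N\ge2$ and $0<\eta<1$. Programs of length $O(\log N)$ compute $\operatorname{tri}(t)$ for all $|t|\le N$, and $\lfloor t\rfloor$ for all $|t|\le N$ with $t-\lfloor t\rfloor\le1-\eta$.*

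*Proof.* Add an integer so that $0\le t<2^L$, with $L=O(\log N)$. For $\operatorname{tri}$, apply $t\mapsto|t-2^i|$ for $i=L-1,\dots,0$, and output $\min\{t,1-t\}$. For the floor, the leading binary digit of $t\in[0,2^{i+1})$ is $\operatorname{sat}(1+(t-2^i)/\eta)$. Remove it and repeat. ∎

Case distinctions are implemented by a *cascade*. Given vectors $V_0,V_1,\dots$ of norm at most $M$ and gates $\beta_1,\beta_2,\ldots\in[0,1]$, its output is the last term of
$$Y_0=V_0,\qquad Y_\alpha=Y_{\alpha-1}+\operatorname{clip}(V_\alpha-Y_{\alpha-1},2M\beta_\alpha). \tag{2}$$
If every gate is $0$ or $1$, the output is $V_\alpha$ for the last $\alpha$ with $\beta_\alpha=1$, or $V_0$ if there is none. In general, each output coordinate lies between the corresponding coordinates of $V_0$ and of the $V_\alpha$ with $\beta_\alpha>0$. The output is $2M$-Lipschitz in each gate.

## III. Problem Formulation: Smallest NN Architectures for Control

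### A. Assured Architectures

A *specification* is a set $S$ of permitted transitions $(x,x')$. A controller $\Psi$ *meets* $S$ if $\zeta_{x\Psi}(\tau)\in X$ and $(x,\zeta_{x\Psi}(\tau))\in S$ for every $x\in X$. It meets $S$ *robustly* if it is $\delta,\tau$ positively invariant and $(x,x')\in S$ whenever $x\in X$ and $\|x'-\zeta_{x\Psi}(\tau)\|\le\delta$. These are the abstract disturbance simulations $\preceq_{\mathcal{AD}_0}$ and $\preceq_{\mathcal{AD}_\delta}$, in the form given in [1, Remark 1]. Because they hold from every state, they govern sampled runs of any length.

An *instance* consists of a plant (1), a set $X$, and a tame, $\delta,\tau$ positively invariant controller $\Psi$.

**Definition 1.** An architecture is *assured* for a class of instances if, for each instance and each specification that its controller meets robustly, some choice of weights gives a controller $\mathcal N$ that meets the specification.

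**Lemma 2.** *An architecture is assured for a class if and only if each instance admits weights with*
$$\|\zeta_{x\mathcal N}(\tau)-\zeta_{x\Psi}(\tau)\|\le\delta\quad\text{for all }x\in X. \tag{3}$$

*Proof.* Condition (3) suffices because $\zeta_{x\Psi}(\tau)\in X^{-\delta}$. For necessity, take $S=\{(x,x'):\|x'-\zeta_{x\Psi}(\tau)\|\le\delta\}$. ∎

### B. Main Controller Architecture Problem

A *$q$-surface* is a nonempty union of at most $K$ graphs $\{(x',\psi(x')):x'\in\mathbb R^q\}$ of tame maps. Here $x'$ lists $q$ of the coordinates, which may differ from graph to graph.

**Definition 2.** A map $G$ is *$q$-regular* if there is a $q$-surface $E$ with
$$\operatorname{dist}(x,E)\le K\|G(x)\|\quad\text{on }X^{+\delta}. \tag{4}$$

Every map is $n$-regular. Two other cases matter most; each holds for large enough $K$.

- Call the plant *regular* if $F$ is $C^1$ and its Jacobian is onto at each zero in $X$. The implicit function theorem and compactness then make $F$ $m$-regular. Hence $G$ is $m$-regular **for every controller**. Every stabilizable linear plant is regular, by the Hautus test at zero.
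- If $G$ is $C^1$ with nondegenerate zeros, it is $0$-regular. So is a Lipschitz $G$ that makes a point $x^*$ exponentially stable on a neighborhood of $X$. Indeed, distances to $x^*$ are halved in some fixed time $t_0$, while Grönwall's inequality bounds $\|\zeta_{x\Psi}(t_0)-x\|$ by a fixed multiple of $\|G(x)\|$.

Let $\mathcal P_q$ be the class of instances in which $D$ is linear and $G$ is $q$-regular. Let $\mathcal P_q'$ be the class in which $D$ is any tame map and $F$ is $q$-regular. As in [1], the architecture must be chosen without knowing the plant or the controller.

**Problem 1.** Find the least size of an assured architecture as $\delta\to0$.

## IV. Optimal ReLU Architectures for Control

Put
$$R_q(\delta)=\begin{cases}\log(1/\delta),&q=0,\\ \delta^{-q/2},&q\ge1.\end{cases}$$

**Theorem 2 (Optimal Architecture for Control).** *Let $n\ge m\ge4$ and $0\le q\le n$.*

*i) A fully connected architecture of constant width and size $O(R_q(\delta))$ is assured for $\mathcal P_q\cup\mathcal P_q'$. Its weights can be chosen so that*
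$$\|\zeta_{x\mathcal N}(t)-\zeta_{x\Psi}(t)\|<\delta\quad\text{for all }x\in X,\ t\in[0,\tau]. \tag{5}$$
*For instances in $\mathcal P_q$, the controller $\mathcal N$ is bounded on $\Omega$ independently of $\delta$.*

*ii) If $K$ is large enough in terms of $n,m,\tau$, every architecture assured for $\mathcal P_q$ has size at least a positive constant times $R_q(\delta)$.*

**Corollary 1.** *Fix a regular plant with $m\ge4$, and let $K$ be large enough. An architecture of size $O(\delta^{-m/2})$ is assured for all tame controllers. For every stabilizable linear plant, with $X$ a suitable ellipsoid, this order is optimal and is attained with bounded inputs.*

**Remark 1.** In $\mathcal P_q$, the input bound may exceed that of $\Psi$, but it is a constant. In $\mathcal P_q'$, we overcome the nonlinear drift $D$ by pulses whose amplitude grows as $\delta\to0$.

### A. Proof Sketch of Theorem 2

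The proof has five steps.

1. *Coarse models are cheap.* Accuracy proportional to the distance from a $q$-surface costs $O(R_q)$ weights.
2. *A moving state can read a table.* If the desired velocity of $y$ lies in a fixed narrow cone, a program of logarithmic length reproduces it on average along every trajectory.
3. *A coarse model is enough.* It indicates which cone to use, and switching between cones can be made harmless.
4. *Unactuated motion can replace the coarse model.* Where $z$ moves, it drives a dither that puts the desired velocity of $y$ in a known cone.
5. *No smaller architecture is assured.* Attracting regions force the NN closed loop to have equilibria, whose possible patterns can be counted. The logarithmic bound follows from counting affine regions.

### B. Proof of Theorem 2, Step 1: Coarse Models Are Cheap

**Lemma 3.** *Let $E$ be a $q$-surface, $\varphi$ an $O(1)$-tame map, and $\gamma>0$ a constant. There is a program $\hat\varphi$ of length $O(R_q(\epsilon))$ that, on $\Omega$, is bounded by a constant, is $O(1/\epsilon)$-Lipschitz, and satisfies*
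$$\|\hat\varphi(x)-\varphi(x)\|\le\gamma\,(\operatorname{dist}(x,E)+\epsilon).$$

The proof is in the Appendix.

### C. Proof of Theorem 2, Step 2: A Moving State Can Read a Table

Let $\kappa=1/(6m)$, and define
$$\mathcal C_\sigma=\{v\in\mathbb R^m:\ v_1\ge\sigma,\ |v_i|\le\kappa v_1\text{ for }i\ge2\}.$$
A *path* is a curve $x=(z,y):I\to\Omega$ on an interval of length $O(1)$, such that $z$ is $O(1)$-Lipschitz and $y$ is $C^1$.

**Lemma 4.** *Let $m\ge4$, let $g:\mathbb R^n\to\mathbb R^m$ be $O(1)$-tame, and let $\rho\le\sigma\le1$. There are a program $V$ of length $O(\log(1/\rho))$ and a number $\nu>0$ such that:*

*i) on $\Omega$, $\|V\|=O(1)$, $V_1\ge\sigma$, and $|V_i|\le3\kappa V_1$ for $i\ge2$;*

*ii) along every path with $\|\dot y-V(x)\|\le\nu$ and $g(x)\in\mathcal C_\sigma$,*
$$\Big\|\int_I\big(V(x)-g(x)\big)\,dt\Big\|\le\rho.$$

*Proof.* We work on a cube slightly larger than $\Omega$. Dividing $g,\sigma,\rho$ by a constant and rescaling time, assume $\|g\|\le1$ there. Put $Q=\lceil\rho^{-4}\rceil$ and $\ell=Q^{-5}$.

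*Slots and rounds.* Divide the $y_1$-axis into *slots* of length $\ell$, numbered by $k=\lfloor y_1/\ell\rfloor$. The $Q$ slots with a common value of $\lfloor k/Q\rfloor$ form a *round*. Slot $k$ has *offset* $\theta=k/Q-\lfloor k/Q\rfloor$.

In each round, one of $y_2,y_3,y_4$ is *free*, chosen cyclically. The other two are *borrowed*, and we denote them by $p=(p_1,p_2)$.

Put $r=Q\operatorname{tri}(y_1/\ell)$. Across a slot, $r$ rises from $0$ to $Q/2$ and falls back. We will compute while $r$ rises through $[1,2]$, use the result while $r\ge2$, and undo the computation while $r$ falls through $[1,2]$.

*The table.* The *address* of $x$ is the integer vector $\lfloor Qx+\theta\mathbf 1\rfloor$. Divided by $Q$, it is a grid point within $1/Q$ of $x$. Number the $J=O(Q^n)$ possible addresses $j=0,\dots,J-1$ by an affine function.

Round the value of $g$ at each grid point to $Q^{-1}\mathbb Z^m\cap[-1,1]^m$. Using base $2Q+1$, associate the possible rounded vectors with $(2Q+1)^m$ equal subintervals of $[\frac14,\frac34]$. Let $c_j$ be the midpoint of the subinterval belonging to address $j$. By Lemma 1, for some integer $b=O(\log Q)$, a *decoder* program of length $O(\log Q)$ recovers the rounded vector from any number within $2^{1-b}$ of $c_j$.

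Let
$$T(t)=\max\{\tfrac14,\ \tfrac34-2|t-\tfrac12|\}.$$
The iterate $T^b$ maps each of the $2^b$ equal subintervals of $[\frac14,\frac34]$ onto $[\frac14,\frac34]$. Choosing preimages backwards from $j=J-1$ gives a single number $w\in[\frac14,\frac34]$ with
$$|T^{bj}(w)-c_j|\le2^{-b}\qquad(0\le j<J). \tag{6}$$

*The computation.* Put $N=bJ$ and $\omega=\kappa\ell/(4N^2Q)$. Our two *registers* are the low-order parts of the borrowed coordinates:
$$\pi_a=p_a/\omega+\theta-\lfloor p_a/\omega+\theta\rfloor,\qquad a=1,2.$$
Let $s=N\operatorname{sat}(r-1)$, and call $i=\lfloor s\rfloor$ the *stage*. Register $1$ is active in even stages and register $2$ in odd stages. If $\pi_a$ is active and $\pi_{a'}$ is the other register, the *goal* is
$$t_i=\begin{cases}w,&i=0,\\ T(\pi_{a'}),&1\le i\le bj,\\ \pi_{a'},&i>bj.\end{cases}$$
Let $P\in\mathbb R^m$ have the entry $t_i-\pi_a$ in the position of $p_a$, and zeros elsewhere.

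*The output.* Apply the decoder to the register that is active in stage $N-1$. Clamp the first component of the result to $[\sigma,1]$, obtaining $H_1$. Clamp the others to $[-\kappa H_1,\kappa H_1]$, obtaining $H\in\mathcal C_\sigma$.

For a vector $v$, let $v^\sharp$ be $v$ with its free component tripled and its borrowed components set to zero. Define
$$V=e_1+\operatorname{clip}\big(H^\sharp-e_1,\operatorname{sat}(r-2)\big)+\kappa\operatorname{clip}\big(\pm P,\operatorname{sat}(8\operatorname{tri}(s)-1)\big), \tag{7}$$
with the plus sign in the first half of a slot and the minus sign in the second.

*Realization as a program.* Every argument of a floor or of $\operatorname{tri}$ above has magnitude $Q^{O(1)}$. Implement these functions by Lemma 1, with $\eta$ a sufficiently high power of $1/Q$, and implement the case distinctions by cascades. This gives a program of length $O(\log Q)$, which we henceforth call $V$.

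The slot number, the offset and the roles of $y_2,y_3,y_4$ are exact wherever $r\ge1$. The stage and the sign are exact wherever the last clipping level in (7) is positive. Elsewhere the clips remove their influence. The address, the registers and the decoder may be inexact, but this does not affect i). Indeed, for $r\le2$ we have $V_1=1$ and $|V_i|\le\kappa$ for $i\ge2$. For $r\ge2$ we have $H_1\le V_1\le1$ and $|V_i|\le3\kappa H_1$.

*Reduction to exact solutions.* The program $V$ is Lipschitz. Keep the curve $z$ and the initial value of $y$, and solve $\dot y=V(z,y)$ exactly. By Grönwall's inequality, if $\nu$ is small enough, this changes $x$, $V(x)$ and $g(x)$ by at most $1/Q$. It therefore suffices to bound the integral in ii) by $O(\rho^2)$ for exact solutions along which $g(x)$ is within $1/Q$ of $\mathcal C_\sigma\cap[-1,1]^m$.

Three consecutive rounds take time at most $3Q\ell/\sigma\le Q^{-3}$, during which $x$ moves by $O(Q^{-3})$.

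*The borrowed coordinates are restored.* In a complete round, call the slot with offset $\theta$ *steady* if every coordinate of $Qx+\theta\mathbf 1$, evaluated at the start of the round, is at least $1/Q$ from $\mathbb Z$. At most $2n$ slots are not steady. In a steady slot the address is exact and constant.

While $1<r<2$ we have $\dot s=\pm NQ/\ell$, with the same sign as in (7). So the two passages of a steady slot through this zone solve the *same* Lipschitz differential equation for $p$ as a function of $s$. The first runs from $s=0$ to $s=N$, the second runs back, and $p$ is constant in between. By uniqueness, $p$ leaves the slot with the value it had on entry. This holds even if the register floors are inexact.

Consequently $p$ takes at most $2n+1$ values at the slot entrances of a round. For each of these values, at most four offsets put a coordinate of $p/\omega+\theta\mathbf 1$ at distance less than $1/Q$ from $\mathbb Z$. Hence all but $O(1)$ slots of the round are *good*: they are steady, and both registers start in $[1/Q,1-1/Q]$.

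*A good slot reads the table.* During stage $i$,
$$\frac{d\pi_a}{ds}=4N\operatorname{clip}\big(t_i-\pi_a,\operatorname{sat}(8\operatorname{tri}(s)-1)\big),\qquad \frac{d\pi_{a'}}{ds}=0.$$
The active register moves monotonically toward a goal in $[1/Q,1-1/Q]$. So both registers stay in that interval, where their floors are exact.

On the middle half of a stage the clip is inactive, so the stage ends with $|\pi_a-t_i|\le e^{-2N}$. Since $T$ is $2$-Lipschitz, the last active register ends within $2^Ne^{-2N}\le2^{-b}$ of $T^{bj}(w)$. By (6), the decoder returns the table entry. Thus $V=g(x)^\sharp+O(1/Q)$ wherever $r\ge3$ in a good slot.

*Averaging.* Consider three consecutive rounds, and fix $\bar g\in\mathcal C_\sigma$ within $O(1/Q)$ of $g(x)$ throughout them. We have $V=\bar g^\sharp+O(1/Q)$ except on a set of $y_1$-length $O(\ell)$. The mean of $\bar g^\sharp$ over the three rounds is $\bar g$. Therefore
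$$\int(V-\bar g)\,dt=\int\frac{V-\bar g}{V_1}\,dy_1=\int\frac{\bar g^\sharp-\bar g}{\bar g_1}\,dy_1+O(\ell/\sigma^2)=O(\ell/\sigma^2).$$
Replacing $\bar g$ by $g(x)$ on the left adds $O(\ell/\sigma)$. The path consists of $O(1/(Q\ell))$ such triples and two end pieces of duration at most $Q^{-3}$. The total is $O(1/(Q\sigma^2))=O(\rho^2)$. ∎

### D. Proof of Theorem 2, Step 3: A Coarse Model Is Enough

A trajectory could slide along a surface where two programs are blended, and neither would then work. We prevent this with switching surfaces that the trajectory must cross.

Put $h=\epsilon^6$. Given boundedly many linear functionals $a_\alpha$ and continuous functions $\lambda_\alpha$, define the gates
$$\beta_\alpha(x)=\operatorname{sat}\Big(\epsilon^{-2}\big[\lambda_\alpha(x)-1-\operatorname{tri}(a_\alpha(x)/h)\big]\Big). \tag{8}$$
Then $\beta_\alpha=0$ where $\lambda_\alpha\le1$, and $\beta_\alpha=1$ where $\lambda_\alpha\ge2$. A time interval is *clean* if each gate is constantly $0$ or constantly $1$ on it.

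**Lemma 5.** *Suppose that along a path each $\lambda_\alpha$ varies by at most $\epsilon^2$ in time $h$. Suppose also that each $a_\alpha(x(t))$ is $C^1$, with $\epsilon/2\le|\frac{d}{dt}a_\alpha(x)|=O(1)$ whenever $\lambda_\alpha>0$. Then $I$ splits into $O(1+|I|/h)$ intervals of length at most $h$, of which the unclean ones have total length $O(\epsilon(|I|+h))$.*

*Proof.* Cut $I$ into $\lceil|I|/h\rceil$ windows of length at most $h$. Fix a window and an index $\alpha$. If $\lambda_\alpha\le1$ throughout, the gate is zero. Otherwise $\lambda_\alpha>0$ throughout. Then $a_\alpha(x)/h$ moves monotonically, at rate at least $\epsilon/(2h)$, through a distance $O(1)$.

Let $\bar\lambda$ be the initial value of $\lambda_\alpha$ in the window. The condition
$$|\bar\lambda-1-\operatorname{tri}(a_\alpha(x)/h)|\le2\epsilon^2$$
holds on $O(1)$ intervals, each of length $O(\epsilon h)$. On each complementary interval the gate is constantly $0$ or constantly $1$. Take the common refinement over $\alpha$. ∎

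**Lemma 6.** *Let $m\ge4$ and let $g:\mathbb R^n\to\mathbb R^m$ be $O(1)$-tame. Let $v$ be a program of length $L$ that is bounded by a constant and $O(1/\epsilon)$-Lipschitz on $\Omega$. There is a program $\mathcal V$ of length $O(L+\log(1/\epsilon))$, bounded by a constant on $\Omega$, with the following property. Along every path with $\dot y=\mathcal V(x)$ on which*
$$|v(x)-g(x)|\le\tfrac\kappa8\max\{|v(x)|,\epsilon\}, \tag{9}$$
*we have $\int_I(\mathcal V-g)(x)\,dt=O(\epsilon(|I|+h))$.*

*Proof.* Fix a finite $\kappa/16$-net $\{d_\alpha\}$ of the Euclidean unit sphere in $\mathbb R^m$. Complete each $d_\alpha$ to an orthonormal frame in which it is the first vector, and let a superscript $\alpha$ denote coordinates in that frame. Use the gates (8) with $a_\alpha(x)=d_\alpha\cdot y$ and
$$\lambda_\alpha=\epsilon^{-1}\Big(v_1^\alpha-\frac4\kappa\max_{i\ge2}|v_i^\alpha|\Big)-2.$$
For the $d_\alpha$ nearest to $v/|v|$, the expression in parentheses is at least $|v|/2$. So some $\lambda_\alpha\ge2$ wherever $|v|\ge8\epsilon$.

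Where $\lambda_\alpha>0$, we have $v_1^\alpha>2\epsilon$ and $|v_i^\alpha|\le\kappa v_1^\alpha/4$ for $i\ge2$. Hence $|d_\alpha-v/|v||\le1/8$ and $|v|\le2v_1^\alpha$. If (9) also holds, then $|g-v|\le\kappa v_1^\alpha/4$, so $g^\alpha\in\mathcal C_\epsilon$.

Let $V_\alpha$ be the program of Lemma 4 in frame $\alpha$, with $\sigma=\epsilon$ and $\rho=\epsilon h$. By Lemma 4 i), $d_\alpha\cdot V_\alpha\ge\max\{\epsilon,|V_\alpha|/2\}$. If $\lambda_\alpha$ and $\lambda_{\alpha'}$ are both positive, then $|d_\alpha-d_{\alpha'}|\le1/4$, and so
$$d_{\alpha'}\cdot V_\alpha\ge\epsilon/2,\qquad d_{\alpha'}\cdot v\ge\epsilon/2,\qquad d_{\alpha'}\cdot d_\alpha\ge1/2. \tag{10}$$

Let $Y$ be the cascade of the $V_\alpha$ with default $V_0=v$, and put $\tilde\beta_\alpha=\min\{\beta_\alpha,1-\beta_\alpha\}$. Rounding all gates to the nearest integer changes $Y$ by at most $C\sum_\alpha\tilde\beta_\alpha$ in Euclidean norm, for a constant $C$. Define
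$$\mathcal V=Y+2C\sum_\alpha\tilde\beta_\alpha d_\alpha.$$
A nonzero gate requires $\lambda_\alpha>0$. By (10), the added term therefore compensates for the rounding error, and $d_{\alpha'}\cdot\mathcal V\ge\epsilon/2$ wherever $\lambda_{\alpha'}>0$. Each $\lambda_\alpha$ is $O(\epsilon^{-2})$-Lipschitz and the path has bounded speed, so Lemma 5 applies.

The unclean intervals contribute $O(\epsilon(|I|+h))$ to the integral. On a clean interval with all gates zero, $\mathcal V=v$ and $|v|<8\epsilon$, so $|\mathcal V-g|\le\epsilon$ by (9). On any other clean interval, $\mathcal V=V_\alpha$ for a fixed $\alpha$ with $g^\alpha\in\mathcal C_\epsilon$, and Lemma 4 bounds the contribution by $\epsilon h$. Summing proves the claim. ∎

### E. Proof of Theorem 2, Step 4: Unactuated Motion Can Replace the Coarse Model

**Proposition 1.** *Let $m\ge4$. Every instance in $\mathcal P_q\cup\mathcal P_q'$ admits a program $\mathcal N$ of length $O(R_q(\delta))$ satisfying (5). In $\mathcal P_q$, it is bounded by a constant on $\Omega$.*

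*Proof.* For $\mathcal P_q$ put $g=D+\Psi$ and $D_0=0$. For $\mathcal P_q'$ put $g=\Psi$ and $D_0=D$. We construct a program $\mathcal U$ and set $\mathcal N=\mathcal U-(D-D_0)$. This is a program because $D-D_0$ is linear. The resulting closed loop is
$$\dot x=\big(F,\ D_0+\mathcal U\big)(x)=G(x)+\big(0,\ (\mathcal U-g)(x)\big). \tag{11}$$
Take $\epsilon=c\delta$, where the constant $c$ is chosen last. The estimates below do not depend on $c$.

*Gates.* Let $\varrho(x)=\operatorname{dist}(x,E)$, with $E$ the surface from the regularity assumption. Lemma 3, with a small constant $\gamma\le1/(8K)$, gives models $\hat F,v,\hat\varrho$ of $F,g,\varrho$. For $1\le\alpha\le n-m$, use the gates (8) with $a_\alpha(x)=z_\alpha$ and
$$\lambda_\alpha=\epsilon^{-1}\big(|\hat F_\alpha|-\hat\varrho/(2K)\big)-1.$$
Removing the hats changes the expression in parentheses by at most $(\varrho+\epsilon)/(4K)$. Hence $|F_\alpha|\ge\epsilon/2$ wherever $\lambda_\alpha>0$. Where all gates are zero, every $\lambda_\alpha<2$, so
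$$\|F\|\le4\epsilon+3\varrho/(4K). \tag{12}$$

*The default program.* Consider a point of $X^{+\delta}$ at which all gates are zero. If $\varrho\le K\|F\|$, then (12) gives $\varrho\le16K\epsilon$. In $\mathcal P_q'$ this always applies, so $v-g=O(\epsilon)$ there, and we put $\mathcal U_0=v$.

In $\mathcal P_q$ the only other possibility is $\varrho\le K\|g\|$. In either case,
$$|v-g|\le17K\sqrt m\,\gamma\,(|g|+\epsilon),$$
which implies (9) when $\gamma$ is small enough. We let $\mathcal U_0$ be the program $\mathcal V$ of Lemma 6.

*Pulses.* Choose a constant $M_0$ with $M_0e_1\pm g\in\mathcal C_1$ on $\Omega$, and put $h'=\epsilon^2h$. Apply Lemma 4 in the coordinates $y$ and $-y$, with $\sigma=1$ and $\rho=\epsilon h'$. This gives programs $V^\pm$ for the targets $g\pm M_0e_1$. Let $M$ be a constant that bounds them, and let $\nu$ be the smaller of their tolerances.

Put $\mu=\max\{1,\sup_\Omega\|D_0\|/\nu\}$, so that $\mu=1$ in $\mathcal P_q$. Define
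$$\chi(t)=\operatorname{sat}\big((1-4\mu\operatorname{tri}(t))/\epsilon\big),$$
$$\mathcal U_\alpha=\mu\operatorname{clip}\big(V^+,M\chi(z_\alpha/h')\big)+\mu\operatorname{clip}\big(V^-,M\chi(z_\alpha/h'+\tfrac12)\big).$$
A *cycle* is a passage of $z_\alpha/h'$ across an interval $[k-\frac14,k+\frac34]$ with $k\in\mathbb Z$. It contains two non-overlapping pulses, each of width $1/(2\mu)$. On a plateau occupying the fraction $1-\epsilon$ of each pulse, $\mathcal U_\alpha=\mu V^\pm$.

Let $\mathcal U$ be the cascade of $\mathcal U_0,\mathcal U_1,\dots,\mathcal U_{n-m}$. It has length $O(R_q(\epsilon))$, and it is bounded by a constant when $\mu=1$. We now follow a solution of (11) on an interval $[0,t]\subseteq[0,\tau]$ during which it stays in $X^{+\delta}$.

*The state moves little in time $h$.* Suppose that on an interval of length at most $h$ the state stays within $\epsilon^5$ of its starting value. Each $\lambda_\alpha$ then varies by $O(\epsilon^3)\le\epsilon^2$.

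If $\beta_\alpha$ is not identically zero there, then $\lambda_\alpha>0$ throughout. So $\dot z_\alpha=F_\alpha$ has modulus at least $\epsilon/2$, and it equals its starting value $\bar F_\alpha$ up to a factor $1+O(\epsilon)$. Put $\Delta=h'/|\bar F_\alpha|=O(\epsilon h)$. Up to factors $1+O(\epsilon)$, a cycle lasts $\Delta$ and a pulse lasts $\Delta/(2\mu)$.

Pulses have amplitude $O(\mu)$. Counting them shows that, on every subinterval $I'$,
$$\int_{I'}\|\mathcal U(x)\|\,dt=O(|I'|+\epsilon h). \tag{13}$$
Thus the state in fact moves by $O(h)<\epsilon^5/2$. By continuity it never reaches distance $\epsilon^5$ within time $h$. The preceding estimates therefore hold on every interval of length at most $h$, and Lemma 5 applies.

*The accumulated error.* Lemma 5 splits $[0,t]$ into $O(1/h)$ intervals. By (13), the unclean ones contribute $O(\epsilon)$ to $\int(\mathcal U-g)\,dt$. Each clean interval with all gates zero contributes $O(\epsilon h)$, by the choice of $\mathcal U_0$.

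On any other clean interval, $\mathcal U=\mathcal U_\alpha$ for one index $\alpha$. Consider a complete cycle, and let $\bar g$ be the initial value of $g(x)$. On a plateau, use the time variable $t'=\mu t$. Then $dy/dt'=V^\pm+D_0/\mu$, and $\|D_0/\mu\|\le\nu$. By Lemma 4, the integral of $\mathcal U$ over the plateau is
$$\tfrac\Delta2(\bar g\pm M_0e_1)+O(\epsilon\Delta+\rho).$$
Here $\rho=O(\epsilon\Delta)$, and the rest of each pulse contributes $O(\epsilon\Delta)$. The terms $\pm M_0e_1$ cancel, so the cycle contributes $O(\epsilon\Delta)$ to $\int(\mathcal U-g)\,dt$. The at most two incomplete cycles contribute $O(\epsilon h)$, by (13).

Altogether, $\int_0^t(\mathcal U-g)(x)\,dt=O(\epsilon)$.

*Tracking.* The reference trajectory stays in $X$. So the last estimate holds until the two trajectories are $\delta$ apart. Up to that time, (11) and Grönwall's inequality bound their distance by $O(e^{2K\tau}\epsilon)$. This is less than $\delta$ when $c$ is small, which proves (5). ∎

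### F. Proof of Theorem 2, Step 5: No Smaller Architecture Is Assured

The specification sees only the time-$\tau$ map. The next lemma recovers an exact equilibrium from that information.

**Lemma 7.** *Let $\phi_t$ be the flow of a globally Lipschitz vector field, and let $\mathcal B$ be a closed ball in some norm. If $\phi_\tau(\mathcal B)\subset\operatorname{int}\mathcal B$, then the field vanishes somewhere in $\mathcal B$.*

*Proof.* The set of $t>0$ with $\phi_t(\mathcal B)\subset\operatorname{int}\mathcal B$ is open, nonempty and closed under addition. It therefore contains a half-line. Hence no boundary point of $\mathcal B$ is fixed by any $\phi_t$ with $t>0$.

The Brouwer degree of $\mathrm{id}-\phi_t$ on $\mathcal B$ is thus independent of $t>0$, and it equals $1$ at $t=\tau$. So each $\phi_{1/k}$ has a fixed point in $\mathcal B$. The field has mean zero on the orbit of that point, and the diameters of these orbits tend to zero. Any limit of these fixed points is a zero of the field. ∎

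**Lemma 8.** *Fix an architecture of size $W$, boxes $Z_1,\dots,Z_J$ in its input space, and affine maps $L_1,\dots,L_J$. Suppose that, as the weights vary, the set*
$$\{j:\ L_j(x,\mathcal N(x))=0\text{ for some }x\in Z_j\}$$
*ranges over all subsets of $\{1,\dots,J\}$. Then $J=O(W^2)$.*

*Proof.* Fix $j$ and one of the at most $2^W$ activation patterns. A solution with that pattern is a solution of $O(W)$ linear inequalities in $x$, whose coefficients are polynomials of degree $O(W)$ in the weights. Eliminate the boundedly many coordinates of $x$ by Fourier–Motzkin elimination. Solvability is then determined by the signs of $W^{O(1)}$ polynomials of degree $O(W)$.

By Warren's bound in the form given in [7], $s\ge W$ polynomials of degree at most $d$ in $W$ variables have at most $(8eds/W)^W$ sign patterns. Hence $J=O(W^2+W\log J)$, which implies the claim. ∎

**Proposition 2.** *Let $1\le q\le n$, and let $K$ be large enough. Every architecture assured for $\mathcal P_q$ has size at least a positive constant times $\delta^{-q/2}$. If $q\le m$, this remains true when the plant is any fixed stabilizable linear plant and $X$ is a suitable fixed ellipsoid.*

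*Proof.* Fix a stabilizable linear plant $\dot x=Ax+Bu$ in the form (1); for the first claim, take $A=-I$. In this proof, constants may depend on this plant, and $K$ is chosen last. Choose a Hurwitz matrix $A_c=A+BL$ and an inner product with $\langle x,A_cx\rangle_*<0$ for $x\ne0$. Write $\mathcal B(x,r)$ for its closed balls. Let $X=\mathcal B(0,1)$, and let $\theta<1$ be the norm of $\exp(\tau A_c)$.

The subspace $E_0=\{x:A_cx\in\operatorname{range}B\}$ has dimension $m$. Choose a $q$-dimensional subspace $E$ that is contained in $E_0$ if $q\le m$, and contains $E_0$ otherwise.

Choose $r$, a constant multiple of $\delta$, so that $\|v\|\le\delta$ implies $|v|_*\le(1-\theta)r$. Choose a cube $Z$ and a constant $\Lambda\ge2$ with $\mathcal B(0,r)\subseteq Z\subseteq\mathcal B(0,\Lambda r)$. Finally, choose $s\in E\cap E_0$ with $|s|_*=2\Lambda r$, and $J=\Theta(\delta^{-q})$ points $p_j\in E\cap\mathcal B(0,\frac14)$ that are $20\Lambda r$-separated in $|\cdot|_*$.

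*The instances.* Given $b\in\{0,1\}^J$, put $c_j=p_j+b_js$. Define $\varphi=c_j$ on $\mathcal B(p_j,5\Lambda r)$, and $\varphi=0$ where $|x|_*\ge\frac12$. This map is $O(1)$-Lipschitz, so it extends to an $O(1)$-Lipschitz map $\mathbb R^n\to E$. Put
$$G(x)=A_c(x-\varphi(x)).$$
Let $F$ be the $z$-part of $G$, let $D$ be the $y$-part of $Ax$, and let $\Psi$ be the $y$-part of $G$ minus $D$. If $q\le m$, this is the original plant. In all cases $F$ is affine on $Z_j=p_j+Z$, and it does not depend on $b$ there, because $s\in E_0$.

The field $G$ is $q$-regular because $\varphi$ takes values in $E$. Where $|x|_*\ge\frac12$, it equals $A_cx$, so $|x+v|_*$ decreases along trajectories for every fixed $v$ with $\|v\|\le\delta$. Hence $X$ and $X^{-\delta}$ are forward invariant. Also $|\zeta_{x\Psi}(\tau)|_*\le\max\{\theta,\frac12\}$ on $X$. We therefore have an instance of $\mathcal P_q$.

*Their equilibria.* Let $\phi_t$ be the flow of an NN closed loop satisfying (3). On $\mathcal B(c_j,3\Lambda r)$, which contains $Z_j$,
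$$|\phi_\tau(x)-c_j|_*\le\theta|x-c_j|_*+(1-\theta)r. \tag{14}$$
By Lemma 7, this ball contains an equilibrium. By (14), all its equilibria lie in $\mathcal B(c_j,r)$. That smaller ball is contained in $Z_j$ if $b_j=0$, and is disjoint from $Z_j$ if $b_j=1$.

Thus $(F,D+\mathcal N)$ vanishes somewhere in $Z_j$ exactly when $b_j=0$. Since $b$ is arbitrary, Lemmas 2 and 8 give $\delta^{-q}=O(W^2)$. ∎

**Proposition 3.** *For large enough $K$, every architecture assured for $\mathcal P_0$ has size at least a positive constant times $\log(1/\delta)$.*

*Proof.* Put $a=e^{-\tau}$. Choose a closed ball $\mathcal B\subset(0,\frac12)^m$ that is disjoint from $a\mathcal B$. Choose a smooth bump function $\chi$ that equals $1$ on $a\mathcal B$ and is compactly supported in $(0,\frac12)^m\setminus\mathcal B$. For a small constant $c_0>0$, the map
$$y\mapsto y+c_0\chi(y)(y_1^3,\dots,y_m^3)$$
is a diffeomorphism. Let $g$ be the image of the vector field $-y$ under it.

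Take $F=-z$, $D=0$, $\Psi(x)=g(y)$ and $X=[-1,1]^n$. The diffeomorphism fixes the origin and preserves every cube $[-t,t]^m$ with $t\ge\frac12$, so this instance belongs to $\mathcal P_0$. On $\mathcal B$, the time-$\tau$ map of $g$ is
$$P_i(y)=ay_i+a'y_i^3,\qquad a'=c_0a^3,$$
and $P(\mathcal B)$ is disjoint from $\mathcal B$.

For affine vector fields $V$ and $\tilde V$, consider the polynomial map
$$\mathcal L(V,\tilde V)=(\nabla P)V-\tilde V\circ P,$$
which has degree at most three. We claim that the linear operator $\mathcal L$ is injective. Suppose that $(a+3a'y_i^2)V_i(y)=\tilde V_i(P(y))$ for every $i$. The coefficients of $y_i^2$ and of $y_i^2y_j$, $j\ne i$, force $V_i=v_iy_i$ for some number $v_i$. Those of $y_i$ and $y_i^3$ then force $v_i=3v_i$. So $V=0$, and hence $\tilde V=0$.

Now let a network of size $W$ satisfy (3), and let $\phi_t$ be its flow on the invariant subspace $z=0$. The network is locally affine outside at most $W2^W$ hyperplanes of that subspace. By a volume count, there are $r=\Theta(1/(W2^W))$ and a point $y_0$ in the concentric half-size ball of $\mathcal B$ such that the network is affine on the $r$-balls about $y_0$ and $P(y_0)$. Call the two affine fields $V$ and $\tilde V$. We show that $r=O(\delta^{1/6})$, which proves the proposition.

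We may assume $r\ge\delta^{1/6}$. Let $\Lambda$ be the largest modulus of a coefficient of $V$ or $\tilde V$. It is positive, since (3) forces $y_0$ to move. Put $t=\sqrt\delta/\Lambda$. For $y$ within a small constant multiple of $r$ from $y_0$, (3) gives
$$\phi_\tau(\phi_ty)=P(y)+t\,\nabla P(y)V(y)+O(\delta),$$
$$\phi_t(\phi_\tau y)=P(y)+t\,\tilde V(P(y))+O(\delta).$$
The left sides are equal. So $\mathcal L(V,\tilde V)/\Lambda$ is $O(\sqrt\delta)$ on a ball of radius $\Theta(r)$, and its coefficients are $O(r^{-3}\sqrt\delta)$. By injectivity, the largest of them is bounded below by a positive constant. Hence $r=O(\delta^{1/6})$. ∎

### G. Proof of Theorem 2 and Corollary 1

*Proof.* The programs of Proposition 1 have uniformly bounded width and length $O(R_q(\delta))$. One fully connected architecture realizes all of them, and it is assured by Lemma 2. This proves i). Propositions 2 and 3 prove ii).

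For a regular plant, every instance lies in $\mathcal P_m'$, and it lies in $\mathcal P_m$ if $D$ is linear. The corollary follows from i) and from Proposition 2 with $q=m$. ∎

## V. Extension: Optimal ReLU Architectures for System Identification

In identification the network supplies the whole vector field. Every state is then actuated, so the structure (1) is not needed.

### A. Problem Formulation: Smallest NN Architectures for Identification

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be any tame map, where now $m\ge0$ is arbitrary. Let $X\subseteq[-K,K]^n$ and $U\subseteq[-K,K]^m$ be compact.

A network $\hat f$ is a *$\delta$-surrogate* for $f$ if the following holds for every $K$-Lipschitz $\Psi:\mathbb R^n\to U$ and every initial state in $X$. The solutions of
$$\dot x=f(x,\Psi(x))\qquad\text{and}\qquad\dot x=\hat f(x,\Psi(x))$$
remain within $\delta$ of each other on $[0,\tau]$, provided that one of them remains in $X$.

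As in Lemma 2, a controller that robustly meets a specification on the surrogate then meets it on the true system. This is the closed-loop assurance of [1, Problem 3 ii)]. That problem also asks for uniform approximation of $f$, which we do not require.

**Problem 2.** Find the least size of an architecture that contains a $\delta$-surrogate for every $f$ that is $q$-regular, meaning that (4) holds for $f$ on $X^{+\delta}\times U$.

If $f$ is $C^1$ and zero is a regular value, then $f$ is $m$-regular for large enough $K$.

### B. Optimal Architectures for Nonlinear-System Identification

**Theorem 3.** *Let $n\ge4$ and $0\le q\le n+m$. A fully connected architecture of constant width and size $O(R_q(\delta))$ contains a $\delta$-surrogate for every tame $q$-regular $f$. The surrogate is bounded by a constant on $X^{+\delta}\times U$. For $q=m$ and large enough $K$, this order of size is optimal among all architectures.*

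In particular, an autonomous ReLU field with $O(\log(1/\delta))$ weights follows the flow of any $C^1$ field with nondegenerate zeros, uniformly on a compact set. No additional state is used.

*Proof.* We apply Lemmas 3 and 6 on $\mathbb R^{n+m}$, with $u$ in the role of $z$, $x$ in the role of $y$, and $g=f$. Lemma 3 gives a model $v$ with
$$\|v-f\|\le\gamma(K\|f\|+\epsilon)\quad\text{on }X^{+\delta}\times U.$$
For a small constant $\gamma$, this implies (9). Let $\hat f$ be the program of Lemma 6.

Since $\hat f$ is bounded, the input $\Psi(x(t))$ is $O(1)$-Lipschitz along a surrogate trajectory. So the integral of $\hat f-f$ along that trajectory is $O(\epsilon)$ for as long as it stays in $X^{+\delta}$. Both trajectories stay there until they are $\delta$ apart. Grönwall's inequality, with $\epsilon$ a small constant multiple of $\delta$, proves the upper bound.

For optimality with $m\ge1$, let $X=[-1,1]^n$, $U=[-1,1]^m$ and $r=\delta/(1-e^{-\tau})$. Choose $J=\Theta(\delta^{-m})$ inputs $u_j\in U$ that are $3r$-separated. Given $b\in\{0,1\}^J$, choose a $1$-Lipschitz $\varphi:\mathbb R^m\to[0,3r]$ with $\varphi(u_j)=3rb_j$. The field
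$$f(x,u)=\varphi(u)e_1-x$$
is tame and $m$-regular.

Under the constant controller $u_j$, the flow of any surrogate satisfies (14) in the max-norm on the $4r$-ball about $c_j=3rb_je_1$, with $\theta=e^{-\tau}$. By Lemma 7, $\hat f$ vanishes somewhere in $[-r,r]^n\times\{u_j\}$ exactly when $b_j=0$. Lemma 8 gives $\delta^{-m}=O(W^2)$.

For $m=0$, apply the proof of Proposition 3 to the field $g$ constructed there, taken on $\mathbb R^n$. ∎

## VI. Conclusion

For the systems considered here, the size of an optimal assured architecture is governed by the equilibria. A network must store the desired dynamics accurately where the state can stand still. Elsewhere a coarse model suffices, and the motion of the closed loop supplies the remaining accuracy for a logarithmic number of additional weights.

Two questions remain. First, the construction uses four directly driven coordinates: one to measure progress, two as borrowed memory, and one to act on the result. We do not know whether fewer suffice, or whether the bounds hold with bounded inputs when the actuated drift is an arbitrary Lipschitz function.

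Second, applying the theorems with $\delta/2$ leaves a margin of $\delta/2$ for perturbations at the sampling instants, which is the notion of robustness in [1]. Between those instants, however, our proof tolerates only extremely small disturbances. The optimal size under persistent disturbances or measurement noise is a separate problem, which we have not addressed.

## Appendix

### A. Proof of Lemma 3

We may treat the components of $\varphi$ separately, so let $\varphi$ be scalar and $L$-Lipschitz. Let $\gamma'\le\frac12$ be a small constant, and work on a cube slightly larger than $\Omega$. We obtain the required accuracy from McShane's extension formula, and then the Lipschitz bound from the standard device of shifted grids.

*Accuracy.* Consider one graph $x''=\psi(x')$ of $E$. Choose finitely many vectors $o\in\mathbb R^{n-q}$ so that the balls with centers $o$ and radii
$$r_o=\gamma'(\|o\|+\epsilon)$$
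cover all values of $x''-\psi(x')$ on the cube. A constant number of centers suffices for the ball of radius $\epsilon$, and for each of the $O(\log(1/\epsilon))$ dyadic shells around it.

By Theorem 1, there is a program $\hat\psi$ within $\gamma'\epsilon$ of $\psi$. There are also programs $\varphi_o$ within $r_o$ of $x'\mapsto\varphi(x',\psi(x')+o)$. Their total length is
$$O\Big(\epsilon^{-q/2}+\sum_o\big(1+r_o^{-q/2}\big)\Big)=O(R_q(\epsilon)).$$
The function
$$\varphi_o(x')-L\|x''-\hat\psi(x')-o\|-(L+1)r_o$$
is at most $\varphi(x)$ everywhere on the cube. It is at least $\varphi(x)-(4L+2)r_o$ when $\|x''-\psi(x')-o\|\le r_o$, and in that case
$$r_o\le2\gamma'\big(\|x''-\psi(x')\|+\epsilon\big).$$
For the graph nearest to $x$, we have $\|x''-\psi(x')\|\le(K+1)\operatorname{dist}(x,E)$.

Let $\varphi^0$ be the maximum of these functions over all centers and all graphs. Computing each $\hat\psi$ once and keeping a running maximum realizes $\varphi^0$ as a program of length $O(R_q(\epsilon))$. It satisfies
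$$|\varphi^0(x)-\varphi(x)|\le C\gamma'(\operatorname{dist}(x,E)+\epsilon),$$
with $C$ independent of $\gamma'$.

*The Lipschitz bound.* Put $r=\gamma'\epsilon$ and $\eta=1/(4(n+1))$, and let the constant $M$ bound $|\varphi|$ on the cube. For $k=0,\dots,n$, define
$$t^k=\frac xr+\frac{k}{n+1}\mathbf 1,\qquad c_k(x)=r\lfloor t^k\rfloor,\qquad\chi_k(x)=\operatorname{sat}\Big(\eta^{-1}\min_i\operatorname{tri}(t_i^k)-1\Big),$$
with floors computed by Lemma 1. Where $\chi_k>0$, the point $c_k(x)$ is exact, locally constant, and within $r$ of $x$.

For each coordinate $i$, at most one $k$ has $\operatorname{tri}(t_i^k)<2\eta$. So at every $x$, some $\chi_k$ equals $1$. Set
$$\hat\varphi(x)=\max_{0\le k\le n}\min\Big\{\operatorname{clip}\big(\varphi^0(c_k(x)),M\big),\ M(2\chi_k(x)-1)\Big\}.$$
Each minimum is continuous and equals $-M$ where $\chi_k=0$. Elsewhere it is locally the minimum of a constant and an $O(1/\epsilon)$-Lipschitz function. Hence $\hat\varphi$ is bounded by $M$ and is $O(1/\epsilon)$-Lipschitz on $\Omega$.

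Every minimum is at most $\varphi(x)+C'\gamma'(\operatorname{dist}(x,E)+\epsilon)$, with $C'$ independent of $\gamma'$. A minimum with $\chi_k(x)=1$ is at least $\varphi(x)$ minus the same error. Taking $\gamma'\le\gamma/C'$ completes the proof. ∎
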